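\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\db}{\overleftarrow{\mathrm{d}}\!B}

\begin{document}

\title{A Short Proof of the Maximum Principle for Monotone Forward-Backward Doubly Stochastic Systems with Controlled Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Zhang and Shi's global maximum principle for fully coupled forward-backward doubly stochastic differential equations (FBDSDEs in short). As in their theorem, the system is strongly monotone, the data have bounded continuous first derivatives in the state, the control enters the drifts but not the diffusion coefficients, and the control domain may be nonconvex. The proof uses no variational equation. One integration by parts formula is applied twice, first to estimate the change of the state and then to compute the change of the cost exactly. The same formula yields the solvability of the state and adjoint equations, without the method of continuation.
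\end{abstract}

\section{Introduction}

Pontryagin's maximum principle says that an optimal control optimizes a Hamilton function at almost every instant. For It\^o equations with a nonconvex control domain, its general form is due to Peng \cite{P}; see also \cite{YZ}. For forward-backward systems with a nonconvex domain and uncontrolled diffusion, Xu \cite{X} treated the partially coupled case and Shi and Wu \cite{SW} the fully coupled one. Hu, Ji and Xue \cite{HJX} allowed a controlled diffusion, using twice differentiable coefficients and variational equations of the first and second order.

Backward equations containing both a forward and a backward It\^o integral originate with Pardoux and Peng \cite{PP}. Peng and Shi \cite{PS} coupled two such equations, running in opposite directions of time. Zhang and Shi \cite{ZS} then studied the control system
\begin{equation}\label{sys}
\left\{
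\begin{aligned}
\dd y_t&=f(t,\zeta_t,v_t)\,\dd t+g(t,\zeta_t)\,\dd W_t-z_t\,\db_t, & y_0&=x,\\
\dd Y_t&=-F(t,\zeta_t,v_t)\,\dd t-G(t,\zeta_t)\,\db_t+Z_t\,\dd W_t, & Y_T&=h(y_T),
\end{aligned}
\right.
\end{equation}
where $\zeta=(y,Y,z,Z)$, with the cost function
\begin{equation}\label{cost}
J(v)=\E\Big[\int_0^T l(t,\zeta_t,v_t)\,\dd t+\Phi(y_T)+\gamma(Y_0)\Big].
\end{equation}
Their main result \cite[Theorem 10]{ZS} is the maximum principle for this problem, under a monotonicity condition and with an arbitrary control domain. (Our numbering and comments refer to the arXiv version of \cite{ZS}.) The related papers \cite{JWZ,ZS2} treat convex domains, also through variational equations. We know of no proof of the nonconvex result other than that of \cite{ZS}.

That proof linearizes \eqref{sys} along a spike variation of width $\varepsilon$. Four lemmas bring the mean square estimate of the linearized solution to order $\varepsilon^{3/2}$. A fifth estimates the error of linearization through a further FBDSDE, and a sixth derives a variational inequality, to which duality is finally applied. The error of linearization is the delicate point. Its contribution to the cost must be $o(\varepsilon)$, whereas the mean square bound $C\varepsilon^{3/2}$ of \cite[Lemma 8]{ZS} by itself gives $O(\varepsilon^{3/4})$.

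In this paper we apply duality to the true difference of two trajectories, so that there is no error of linearization to estimate. The change of cost equals the change of the Hamilton function plus three inner products. In each of them one factor is $O(\varepsilon)$, and the other tends to zero by dominated convergence. We place the spike inside the set where the maximum principle would fail, and choose its time interval by the pigeonhole principle. This avoids Lebesgue points. It also ensures that the spike is admissible, which needs care because the $\sigma$-fields $\F_t$ of the problem do not increase: a value that is $\F_\tau$-measurable need not be $\F_t$-measurable for $t>\tau$.

The ingredients have well-known origins. Exact increment formulas go back to Rozonoer \cite{R} in deterministic control, and the same computation underlies the usual sufficiency theorems \cite[Chapter 3]{YZ}. Pairing the forward and backward components under a monotonicity condition comes from \cite{HP,PS}. The two inequalities in the proof of our Lemma \ref{est} have counterparts in \cite[Lemmas 5--7]{ZS}, where they are applied in succession to the linearized equation. We solve them simultaneously, which gives the mean square order $\varepsilon^2$ in one step. Our proof of solvability uses Zarantonello's contraction argument \cite{Z}. Monotone operator formulations of forward-backward systems without a backward integral appear in \cite{K,M}.

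Section 2 contains the assumptions and the integration by parts formula. Section 3 estimates the perturbed trajectories, and Section 4 proves the maximum principle and gives an example. Section 5 proves the existence and uniqueness result that \cite{ZS} quotes. Beyond textbook facts, we rely only on the two basic results of \cite{PP} stated in Proposition \ref{pp}.

\section{Statement of the problem}

Fix $T>0$ and independent Brownian motions $W$ and $B$, of dimensions $d$ and $m$, on a complete probability space $(\Omega,\F,P)$. Let $\F_t$ be generated by $\{W_s:s\le t\}$, $\{B_s-B_t:t\le s\le T\}$ and the null sets. Integrals against $\dd W$ are forward It\^o integrals, and those against $\db$ are backward It\^o integrals. Both satisfy the It\^o isometry.

As in \cite{PP}, $M^2(\R^n)$ consists of the jointly measurable $\R^n$-valued processes $a$ such that $a_t$ is $\F_t$-measurable for a.e.\ $t$ and $\E\int_0^T|a_t|^2\dd t<\infty$. The space $S^2$ consists of the continuous real processes $X$ such that each $X_t$ is $\F_t$-measurable and $\E\sup_t X_t^2<\infty$. On the Hilbert space $\M=M^2(\R\times\R\times\R^m\times\R^d)$ we write
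\[
(a,b)=\E\int_0^T a_t\cdot b_t\,\dd t,\qquad \|a\|=(a,a)^{1/2}.
\]
For a random vector $\xi$ we put $|\xi|_2=(\E|\xi|^2)^{1/2}$.

The control domain $\U$ is any nonempty subset of $\R$. A control $v\in M^2(\R)$ is \emph{admissible} if $v_t\in\U$ a.e., a.s. It is \emph{optimal} if it minimizes \eqref{cost}, subject to \eqref{sys}, among admissible controls. The functions $f,F,l,h,\Phi,\gamma$ are real-valued, while $G$ and $g$ take values in $\R^m$ and $\R^d$. All are jointly measurable. We allow $f,F,g,G,l$ to depend on $\omega$, provided that at time $t$ they are $\F_t\otimes\text{Borel}$ measurable. Likewise $h$ may be $\F_T\otimes\text{Borel}$ measurable and $x$ may be $\F_0$-measurable. Set
\[
A(t,\zeta,v)=(-F,f,-G,g)(t,\zeta,v).
\]
In the following assumptions, the constants $K,\mu>0$ do not depend on $(t,\omega,v)$.

\begin{enumerate}
\item[(H1)] $x$ and $h(0)$ are square integrable, and $A(\cdot,0,v_\cdot)\in\M$ for every admissible $v$.
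\item[(H2)] $A(t,\cdot,v)$ and $h$ are $K$-Lipschitz.
\item[(H3)] $h$ is nondecreasing, and for all $\zeta,\bar\zeta$,
\[
\big(A(t,\zeta,v)-A(t,\bar\zeta,v)\big)\cdot(\zeta-\bar\zeta)\le-\mu|\zeta-\bar\zeta|^2 .
\]
\end{enumerate}
We say that (H3)$'$ holds if $(-A,-h)$ satisfies (H3).

\begin{proposition}\label{wp}
Assume (H1), (H2), and either (H3) or (H3)$'$. For each admissible control, \eqref{sys} has exactly one solution $\zeta\in\M$ with $y,Y\in S^2$.
\end{proposition}

This result, which goes back to \cite{PS}, serves only to define the state and adjoint processes. We prove it in Section 5. For the maximum principle we also assume:

\begin{enumerate}
\item[(H4)] $A,l,h,\Phi,\gamma$ are continuously differentiable in the state variables, with first derivatives bounded by $K$, and $\E\int_0^T|l(t,0,v_t)|\,\dd t<\infty$ for every admissible $v$.
\end{enumerate}

\begin{remark}
In \cite{ZS}, (H4) also asks that the functions themselves be bounded. We drop this requirement, since a bounded $A$ cannot satisfy (H3). All that remains of it is the integrability of $l$, which makes $J$ finite. No continuity in $t$ or $v$ is assumed.
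\end{remark}

\begin{proposition}[{\cite[Theorem 1.1 and Lemma 1.3]{PP}}]\label{pp}
Let $b\in M^2(\R)$ and $c\in M^2(\R^m)$, and consider the equation
\[
\dd X_t=b_t\,\dd t+c_t\,\db_t+e_t\,\dd W_t,\qquad (X,e)\in S^2\times M^2(\R^d).
\]
\begin{enumerate}
\item[(a)] For each $\xi\in L^2(\F_T)$ there is exactly one solution with $X_T=\xi$.
\item[(b)] Every solution satisfies
\[
\E X_t^2=\E X_0^2+\E\int_0^t\big(2X_sb_s-|c_s|^2+|e_s|^2\big)\,\dd s .
\]
\end{enumerate}
\end{proposition}

One notation will cover both the state and the adjoint equation. For $\zeta=(y,Y,z,Z)$ and $a=(a^y,a^Y,a^z,a^Z)$ in $\M$, we write $D\zeta=a$ if $y,Y\in S^2$ and
\begin{equation}\label{D}
\begin{aligned}
\dd y_t&=a^Y_t\,\dd t+a^Z_t\,\dd W_t-z_t\,\db_t,\\
\dd Y_t&=a^y_t\,\dd t+a^z_t\,\db_t+Z_t\,\dd W_t .
\end{aligned}
\end{equation}
This relation is linear, and \eqref{sys} reads
\[
D\zeta=A(\cdot,\zeta,v),\qquad y_0=x,\qquad Y_T=h(y_T).
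\]
If $D\zeta=a$ and $D\bar\zeta=\bar a$, polarization of Proposition \ref{pp}(b) gives
\[
\E\big[y_t\bar Y_t\big]_0^T=\E\int_0^T\big(y\,\bar a^y+\bar Y a^Y+z\cdot\bar a^z+\bar Z\cdot a^Z\big)\,\dd t .
\]
Exchanging $\zeta$ and $\bar\zeta$ and adding, we obtain the integration by parts formula
\begin{equation}\label{ibp}
(a,\bar\zeta)+(\bar a,\zeta)=\E\big[y_t\bar Y_t+\bar y_tY_t\big]_0^T .
\end{equation}
In particular,
\begin{equation}\label{energy}
(a,\zeta)=\E[y_TY_T]\qquad\text{if } D\zeta=a \text{ and } y_0=0 .
\end{equation}

\section{Estimate for the perturbed trajectories}

Let $u$ and $w$ be admissible controls with trajectories $\zeta$ and $\zeta^w$. Put
\[
\hat\zeta=(\hat y,\hat Y,\hat z,\hat Z)=\zeta^w-\zeta,\qquad
\delta_t=A(t,\zeta_t,w_t)-A(t,\zeta_t,u_t).
\]
The letter $C$ denotes constants that depend only on $K$, $\mu$ and $T$.

\begin{lemma}\label{est}
Assume (H1), (H2), and either (H3) or (H3)$'$. Then
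\[
\|\hat\zeta\|+\sup_{0\le t\le T}\big|(\hat y_t,\hat Y_t)\big|_2\le C\rho,
\qquad\text{where }\rho=\int_0^T|\delta_t|_2\,\dd t .
\]
\end{lemma}

\begin{proof}
Call the supremum $\sigma$. We have $D\hat\zeta=b+\delta$, where $b=A(\cdot,\zeta^w,w)-A(\cdot,\zeta,w)$ satisfies $\|b\|\le K\|\hat\zeta\|$. Since $g$ and $G$ contain no control, $\delta^z=0$ and $\delta^Z=0$.

Integrate the equations \eqref{D} for $\hat\zeta$ over $[0,t]$ and $[t,T]$ respectively, and recall that $\hat y_0=0$. By the triangle inequality and the It\^o isometry, both $|\hat y_t|_2$ and $|\hat Y_t-\hat Y_T|_2$ are at most $\rho+(\sqrt T+1)\|b\|+\|\hat\zeta\|$. As $|\hat Y_T|\le K|\hat y_T|$, it follows that
\begin{equation}\label{e1}
\sigma\le C\big(\rho+\|\hat\zeta\|\big).
\end{equation}

Next, \eqref{energy} gives $(\delta,\hat\zeta)=\E[\hat y_T\hat Y_T]-(b,\hat\zeta)$. The right side is at least $\mu\|\hat\zeta\|^2$ under (H3), and at most $-\mu\|\hat\zeta\|^2$ under (H3)$'$. The left side involves only the components $\hat y$ and $\hat Y$ of $\hat\zeta$. Hence
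\begin{equation}\label{e2}
\mu\|\hat\zeta\|^2\le|(\delta,\hat\zeta)|\le\rho\,\sigma .
\end{equation}
Together, \eqref{e1} and \eqref{e2} give $\|\hat\zeta\|^2\le C\rho(\rho+\|\hat\zeta\|)$. So $\|\hat\zeta\|\le C\rho$, and then $\sigma\le C\rho$ by \eqref{e1}.
\end{proof}

\section{The maximum principle in global form}

Throughout this section we assume (H1), (H2), (H4), and either (H3) or (H3)$'$. For $\pi=(p,q,k,r)\in\R\times\R\times\R^m\times\R^d$, the Hamilton function is
\[
H(t,\zeta,v,\pi)=\pi\cdot A(t,\zeta,v)+l(t,\zeta,v)=qf-pF-k\cdot G+r\cdot g+l .
\]
The adjoint equation of an admissible control $u$ with trajectory $\zeta$ is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
\dd p_t&=-H_Y\,\dd t-H_Z\,\dd W_t-k_t\,\db_t, & p_0&=-\gamma'(Y_0),\\
\dd q_t&=-H_y\,\dd t-H_z\,\db_t+r_t\,\dd W_t, & q_T&=\Phi'(y_T)-h'(y_T)p_T,
\end{aligned}
\right.
\end{equation}
where the derivatives of $H$ are taken at $(t,\zeta_t,u_t,\pi_t)$. This is equation (4.1) of \cite{ZS}, with $r$ in place of their process $h$.

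Equation \eqref{adj} has the form \eqref{sys}, with coefficient $\pi\mapsto-A_\zeta^\top\pi-l_\zeta$ and terminal function $p\mapsto\Phi'(y_T)-h'(y_T)p$. Its data satisfy (H1) and (H2). Differentiating (H3) gives $h'\ge0$ and $\eta\cdot A_\zeta\eta\le-\mu|\eta|^2$ for all $\eta$, so that \eqref{adj} satisfies (H3)$'$. In the same way, (H3)$'$ for the state gives (H3) for \eqref{adj}. Proposition \ref{wp} therefore provides a unique solution $\pi\in\M$, with $p,q\in S^2$.

Keeping this solution fixed, define the random functions
\[
\mathcal H_t(\eta,v)=H(t,\eta,v,\pi_t),\qquad \Psi(y)=\Phi(y)-p_Th(y).
\]
With $\nabla$ denoting the gradient in the state, \eqref{adj} becomes
\begin{equation}\label{adj2}
D\pi=-\nabla\mathcal H(\zeta,u),\qquad p_0=-\gamma'(Y_0),\qquad q_T=\Psi'(y_T).
\end{equation}

\begin{lemma}[Increment formula]\label{inc}
For every admissible $w$, in the notation of Section 3,
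\begin{equation}\label{incf}
\begin{aligned}
J(w)-J(u)={}&\E\int_0^T\big[\mathcal H_t(\zeta_t,w_t)-\mathcal H_t(\zeta_t,u_t)\big]\dd t\\
&+(\alpha,\hat\zeta)+\E[\beta\hat y_T]+\E[\theta\hat Y_0],
\end{aligned}
\end{equation}
where
\begin{gather*}
\alpha_t=\int_0^1\big[\nabla\mathcal H_t(\zeta_t+\lambda\hat\zeta_t,w_t)-\nabla\mathcal H_t(\zeta_t,u_t)\big]\dd\lambda,\\
\beta=\int_0^1\big[\Psi'(y_T+\lambda\hat y_T)-\Psi'(y_T)\big]\dd\lambda,\qquad
\theta=\int_0^1\big[\gamma'(Y_0+\lambda\hat Y_0)-\gamma'(Y_0)\big]\dd\lambda .
\end{gather*}
\end{lemma}

\begin{proof}
Let $a=A(\cdot,\zeta^w,w)-A(\cdot,\zeta,u)$, so that $D\hat\zeta=a$. Formula \eqref{ibp} for $\hat\zeta$ and $\pi$, together with \eqref{adj2} and $\hat y_0=0$, gives
\[
(a,\pi)=\big(\nabla\mathcal H(\zeta,u),\hat\zeta\big)+\E\big[\Psi'(y_T)\hat y_T+p_T\hat Y_T+\gamma'(Y_0)\hat Y_0\big].
\]
Substitute $l=\mathcal H-\pi\cdot A$ in $J(w)-J(u)$. Using the last identity and $\hat Y_T=h(y^w_T)-h(y_T)$, we get
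\begin{align*}
J(w)-J(u)={}&\E\int_0^T\big[\mathcal H_t(\zeta^w_t,w_t)-\mathcal H_t(\zeta_t,u_t)-\nabla\mathcal H_t(\zeta_t,u_t)\cdot\hat\zeta_t\big]\dd t\\
&+\E\big[\Psi(y^w_T)-\Psi(y_T)-\Psi'(y_T)\hat y_T\big]\\
&+\E\big[\gamma(Y^w_0)-\gamma(Y_0)-\gamma'(Y_0)\hat Y_0\big].
\end{align*}
Now add and subtract $\mathcal H_t(\zeta_t,w_t)$ in the first line, and apply the fundamental theorem of calculus in each line. All terms are integrable, because (H4) gives
\begin{equation}\label{dom}
|\alpha_t|\le 2K(1+|\pi_t|),\qquad|\beta|\le2K(1+|p_T|),\qquad|\theta|\le2K,
\end{equation}
and these bounds are square integrable.
\end{proof}

We can now prove \cite[Theorem 10]{ZS}.

\begin{theorem}\label{main}
Assume (H1), (H2), (H4), and either (H3) or (H3)$'$. Let $u$ be an optimal control, $\zeta$ its trajectory, and $\pi$ the solution of \eqref{adj}. Then for every admissible control $v$, and in particular for every constant $v\in\U$,
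\begin{equation}\label{mp}
H(t,\zeta_t,v_t,\pi_t)\ge H(t,\zeta_t,u_t,\pi_t)\qquad\text{a.e., a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Let $\nu=\dd t\otimes\dd P$. If \eqref{mp} fails, then for some integer $j\ge1$ the set
\[
\Gamma=\Big\{(t,\omega):\ \mathcal H_t(\zeta_t,v_t)-\mathcal H_t(\zeta_t,u_t)\le-\tfrac1j,\ \ |A(t,\zeta_t,v_t)-A(t,\zeta_t,u_t)|\le j\Big\}
\]
has $\nu(\Gamma)>0$. Divide $[0,T]$ into $n$ intervals of equal length. For one of them, say $I_n$, the set $\Gamma_n=\Gamma\cap(I_n\times\Omega)$ has $\nu(\Gamma_n)\ge\nu(\Gamma)/n$. Let $w^n$ equal $v$ on $\Gamma_n$ and $u$ elsewhere. This control is admissible, because the section of $\Gamma_n$ at time $t$ belongs to $\F_t$ for a.e.\ $t$.

Apply Lemmas \ref{est} and \ref{inc} with $w=w^n$, and mark the resulting objects with the index $n$. Since $|\delta^n_t|\le j\mathbf 1_{I_n}(t)$, Lemma \ref{est} gives
\begin{equation}\label{rate}
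\|\hat\zeta^n\|+|\hat y^n_T|_2+|\hat Y^n_0|_2\le Cj/n .
\end{equation}
Also $\nu(\Gamma_n)\le T/n$. Along a subsequence, therefore, $\hat\zeta^n\to0$ and $\mathbf 1_{\Gamma_n}\to0$ $\nu$-a.e., while $\hat y^n_T\to0$ and $\hat Y^n_0\to0$ a.s. In particular, at almost every $(t,\omega)$ we have $w^n_t=u_t$ for all large $n$ in the subsequence. The continuity of the derivatives in the state now shows that $\alpha^n$, $\beta^n$ and $\theta^n$ tend to zero almost everywhere. By \eqref{dom} and dominated convergence, they tend to zero in $L^2$.

Optimality, \eqref{incf}, \eqref{rate} and the Cauchy--Schwarz inequality give
\[
0\le n\big(J(w^n)-J(u)\big)\le-\frac{\nu(\Gamma)}{j}+Cj\big(\|\alpha^n\|+|\beta^n|_2+|\theta^n|_2\big).
\]
Along the subsequence the right side tends to $-\nu(\Gamma)/j<0$, a contradiction.
\end{proof}

\begin{remark}
If $f$, $F$ and $l$ are continuous in $v$, then one null set serves for all $v\in\U$. Indeed, it suffices to apply the theorem to a countable dense subset of $\U$.
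\end{remark}

We close the section with a coupled system that satisfies the assumptions and has a nonconvex control domain.

\begin{example}
Let $d=m=1$, $\U=\{-1,1\}$ and $c\in\R$. Minimize $J(v)=\E[y_T-c\int_0^Tv_t\,\dd t]$ subject to
\[
\left\{
\begin{aligned}
\dd y_t&=(v_t-Y_t)\,\dd t-Z_t\,\dd W_t-z_t\,\db_t, & y_0&=0,\\
\dd Y_t&=-y_t\,\dd t-z_t\,\db_t+Z_t\,\dd W_t, & Y_T&=0 .
\end{aligned}
\right.
\]
Here $A=-\zeta+(0,v,0,0)$, so (H1)--(H4) hold, and $H=-\pi\cdot\zeta+(q-c)v$. The adjoint equation is $D\pi=\pi$ with $p_0=0$ and $q_T=1$. Its solution is $\pi_t=(\sinh t,\cosh t,0,0)/\cosh T$. By Theorem \ref{main}, an optimal control must satisfy
\[
u_t=\operatorname{sgn}\Big(c-\frac{\cosh t}{\cosh T}\Big)\qquad\text{a.e., a.s.}
\]
Since $\alpha$, $\beta$ and $\theta$ vanish in this example, \eqref{incf} shows that this control is indeed optimal.
\end{example}

\section{Solvability of the state and adjoint equations}

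It remains to prove Proposition \ref{wp}. Nothing from Sections 3 and 4 is used here.

We first recall Zarantonello's argument \cite{Z}. Let $N:\M\to\M$ be $L$-Lipschitz and \emph{strongly monotone}, that is, $(Na-N\bar a,a-\bar a)\ge\kappa\|a-\bar a\|^2$ for some $\kappa>0$. For each $b\in\M$, expanding the square shows that $a\mapsto a-\kappa L^{-2}(Na-b)$ is a contraction with constant $(1-\kappa^2/L^2)^{1/2}$. Hence $N$ is a bijection. Its inverse is $\kappa^{-1}$-Lipschitz, and is strongly monotone with constant $\kappa/L^2$.

\begin{proof}[Proof of Proposition \ref{wp}]
For each $a\in\M$ there is exactly one $\zeta=\Lambda a\in\M$ such that
\[
D\zeta=a,\qquad y_0=x,\qquad Y_T=h(y_T).
\]
To see this, replace $(W_t,B_t)$ by $(B_T-B_{T-t},W_T-W_{T-t})$. This time reversal replaces $\F_t$ by $\F_{T-t}$ and exchanges forward and backward integrals. Proposition \ref{pp}(a) then solves the first equation of \eqref{D} for $(y,z)$. In the original direction of time, it solves the second equation for $(Y,Z)$.

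Put $\hat a=a-\bar a$, $\hat\zeta=\Lambda a-\Lambda\bar a$ and $Q=2\|\hat\zeta\|\,\|\hat a\|+\|\hat a\|^2$. By Proposition \ref{pp}(b), for every $t$,
\[
\E\hat y_t^2+\E\int_0^t|\hat z_s|^2\dd s\le Q,\qquad
\E\hat Y_t^2+\E\int_t^T|\hat Z_s|^2\dd s\le\E\hat Y_T^2+Q\le(K^2+1)Q .
\]
Thus $\|\hat\zeta\|^2\le CQ$, which implies $\|\hat\zeta\|\le C\|\hat a\|$. So $\Lambda$ is Lipschitz. Let $\iota=1$ under (H3) and $\iota=-1$ under (H3)$'$. By \eqref{energy},
\[
\iota\,(\Lambda a-\Lambda\bar a,a-\bar a)=\iota\,\E[\hat y_T\hat Y_T]\ge0 .
\]
In other words, the map $b\mapsto-\Lambda(-\iota b)$ is monotone.

By our assumptions, $N\zeta=-\iota A(\cdot,\zeta,v)$ defines a Lipschitz and strongly monotone map of $\M$ into itself. A process $\zeta$ solves \eqref{sys} if and only if $\zeta=\Lambda(-\iota N\zeta)$. Equivalently, $b=N\zeta$ satisfies
\[
N^{-1}b-\Lambda(-\iota b)=0 .
\]
The left side is a Lipschitz and strongly monotone function of $b$, so it has exactly one zero.
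\end{proof}

\end{document}
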